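\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{\mathbb H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dg}{^\circ}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Id}{Id}

\title{A thirty-degree threshold for one-norm fixed-time synchronization of quaternion-valued memristive neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when a one-norm controller can synchronize quaternion-valued memristive neural networks in fixed time without a relay term of constant amplitude. The networks have bilateral coefficients, mixed delays and bounded Lipschitz activations, and solutions are taken in Filippov's sense. The answer depends on the angle between the jump of the synaptic input and the normal of the threshold sphere. If the supremum of this angle is below $30\dg$, no relay is needed once the linear and delay-compensating gains are large. For the class of networks with jumps of size at most $1$ and angle at most $\vartheta\in[30\dg,90\dg]$, the least relay amplitude that always suffices is exactly $\sin\vartheta$. The critical angle is also found for every other norm. For jumps that depend linearly on the neuron's own state, a finer criterion is given, which is exact for unilateral weights apart from its equality case. Finally, an example shows the controller creating a stable unsynchronized state.
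\end{abstract}

\section{Introduction}

A quaternion-valued neuron carries four real signals in one state. Since quaternions do not commute, a synapse may multiply its input on one side or on both, which gives networks with unilateral or bilateral coefficients. In a quaternion-valued memristive neural network (QVMNN) the weights also switch with the state. In the model of Zhang, Yang, Kou and Liu \cite{ZYKL}, they switch when the modulus of the state crosses a threshold. The vector field therefore jumps across a three-dimensional sphere, and the jump can be oblique to that sphere. This cannot happen in a real-valued neuron.

Fixed-time synchronization requires a response network to coincide with a drive network after a time independent of the initial data \cite{Pol}. For quaternion networks it has been studied by splitting into real parts \cite{CZCH}, and directly by means of the one-norm and the componentwise sign \cite{Peng,ZYKL}. A difficulty specific to memristors is that two arbitrarily close states may use different weights. The usual remedy is a relay term $-\eta\sgn(e)$ in the error $e$, with $\eta$ large enough to dominate the mismatch. See \cite{YH} for memristive networks and \cite{CDB} for general piecewise-smooth systems. Such a term keeps its full amplitude however small the error is, which causes chattering.

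The controllers of \cite{ZYKL} have no relay. Their nonlinear terms have the form $\sgn(e)\|e\|_1^\alpha$ and vanish with the error. However, the proofs there use the same selection of weights in the drive and the response, which removes the mismatch from the error equation. This suggests a question: \emph{for which memristors does a one-norm controller really work without a relay, and how large must the relay be otherwise?}

The closest results we know concern jumps that push toward the switching surface. This is the setting of Filippov's uniqueness theorem \cite[\S10]{Fil}. Pavlov et al.\ \cite{Pav} and Fiore, Hogan and di Bernardo \cite{FHB} prove exponential contraction when one norm is adapted to the jump along the whole surface. The relay gain in \cite{CDB} is zero when the field satisfies a quadratic one-sided Lipschitz condition. These are sufficient conditions for asymptotic convergence, and they do not detect the following effect. While the response slides on the sphere, the memristor cancels the radial part of the control by a multiple of the jump. An oblique jump leaves a tangential force behind. Because $\sgn(e)$ can point $60\dg$ away from $e$, this force can overpower the tangential part of the control and push the response away from the drive.

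The contributions are as follows. All of them assume bounded Lipschitz activations.
\begin{itemize}
\item A relay-free one-norm controller with large linear and delay-compensating gains achieves fixed-time synchronization whenever the jump angle of the network is below $30\dg$. The settling time is explicit. For a general norm the bound is $90\dg-\phi_N$, where $\phi_N$ is the largest angle between a vector and a subgradient at it, and this bound cannot be increased (Theorems 3.1--3.3).
\item For the one-norm, the least relay amplitude that serves all networks with jump size at most $1$ and jump angle at most $\vartheta$ is determined for every $\vartheta$. It jumps from $0$ to $1/2$ at $30\dg$ (Theorem 3.3).
\item Suppose each jump is a left multiple $\delta x$ of the neuron's state. Then no relay is needed if $\operatorname{Re}\delta>\|\operatorname{Im}\delta\|_1$ for all neurons. If the opposite strict inequality holds for one neuron, all relay-free gains fail for some external input (Theorem 3.4 and Corollary 3.1).
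\item The failure can occur on an open set of initial states. In particular, Theorem 3.1 of \cite{ZYKL} needs a hypothesis on the jumps (Example 1).
\end{itemize}

Section 2 sets up the model and three lemmas. Section 3 proves the main results, Section 4 works out two examples, and Section 5 concludes.

\medskip
\noindent\textbf{Notations.} We identify $\HH$ with $\mathbb R^4$, with inner product $\ip xy=\operatorname{Re}(x\bar y)$, modulus $|x|$ and angle $\angle(x,y)$. The sum of the absolute values of the four components is $\|x\|_1$, and $\sgn$ acts on each component. For $x\neq0$ we write $\hat x=x/|x|$. For $e\in\HH^n$ we put $\|e\|=\max_q|e_q|$.

\section{Model Formulation and Preliminaries}

\subsection{Norms and sign functions}

Let $N$ be a norm on $\HH$, scaled so that $N(x)\ge|x|$, and let $N^*$ be its dual norm. Its subdifferential is
\[
\partial N(e)=\{s:\ N^*(s)\le1,\ \ip se=N(e)\}.
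\]
If $e\ne0$ and $s\in\partial N(e)$, then $N^*(s)=1$ and $\ip s{\hat e}\ge1$. Define
\[
\phi_N=\max\{\angle(e,s):\ e\neq0,\ s\in\partial N(e)\}<90\dg .
\]
For the modulus, $\phi_N=0$. For the one-norm, $\partial N(e)$ is $\sgn(e)$ with each zero component replaced by $[-1,1]$. Here $\cos\angle(e,s)=\|e\|_1/(|e||s|)\ge1/2$, with equality at $e=1$, $s=1+i+j+k$. Hence $\phi_N=60\dg$. By the max-norm we mean twice the largest absolute value of a component.

\subsection{QVMNNs with bilateral coefficients}

For $p=1,\dots,n$, the synaptic input of neuron $p$ in \cite{ZYKL} is
\[
\sum_{q=1}^n\Big[\grave a_{pq}f_q(x_q(t))\acute a_{pq}
+\grave b_{pq}g_q(x_q(t-\tau(t)))\acute b_{pq}
+\grave c_{pq}\Big(\int_{t-\varpi}^t h_q(x_q(v))\,dv\Big)\acute c_{pq}\Big].
\]
The delay $\tau(t)\ge0$ is continuous and bounded, and $\varpi\ge0$. Each coefficient takes one quaternion value when $|x_p(t)|\le r_p$ and another when $|x_p(t)|>r_p$, where $r_p>0$. The network is unilateral if all right coefficients equal $1$.

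Write $F_p^1[x]$ and $F_p^0[x]$ for the input computed with the inner and the outer values, respectively. Both depend on $t$ and on the history of $x$. Put
\[
J_p=F_p^1-F_p^0,\qquad F_p^\theta=F_p^0+\theta J_p .
\]
We call $J_p$ the \emph{jump}. After Filippov's convexification \cite{Fil}, the drive and response systems are
\begin{equation}\label{sys}
\dot x_p=-d_px_p+F_p^{\theta_p^x}[x]+I_p,\qquad
\dot y_p=-d_py_p+F_p^{\theta_p^y}[y]+I_p+u_p .
\end{equation}
Here $d_p>0$, $I_p\in\HH$ is a constant external input, and $u_p$ is the control. The switching value $\theta_p^x$ is $1$ if $|x_p|<r_p$, is $0$ if $|x_p|>r_p$, and lies in $[0,1]$ on the sphere. The same rule relates $\theta_p^y$ to $y_p$. Set
\[
e=y-x,\qquad m(t)=\|e(t-\tau(t))\|+\int_{t-\varpi}^t\|e(v)\|\,dv .
\]

\noindent\textbf{Assumption (A1).} The activations $f_q,g_q,h_q$ are bounded and Lipschitz.

\medskip
Under (A1) there are constants $M,L,L'$ such that, for all $p$ and $\theta\in[0,1]$,
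\begin{equation}\label{lip}
|F_p^\theta[x]|\le M,\qquad |F_p^\theta[y]-F_p^\theta[x]|\le L\|e(t)\|+L'm(t).
\end{equation}
Without delayed connections we may take $L'=0$.

\begin{definition}
A \emph{threshold configuration} of neuron $p$ is a time $t$ together with a continuous history $z$ such that $|z_p(t)|=r_p$. Its normal is $\nu=z_p(t)/r_p$ and its jump is $J=J_p[z]$. The \emph{jump angle} and \emph{jump size} of the network are
\[
\Theta=\sup\angle(J,\nu),\qquad \bar J=\sup|J|,
\]
taken over all threshold configurations of all neurons. A zero jump has angle $0$.
\end{definition}

Neither quantity depends on the external input.

\subsection{The controller}

We use
\begin{equation}\label{ctrl}
u_p=-\lambda e_p-\kappa_ps_p,\qquad s_p\in\partial N(e_p),\qquad
\kappa_p=\eta+G(N(e_p))+\mu m ,
\end{equation}
with $\lambda,\mu,\eta\ge0$. The number $\eta$ is the \emph{relay amplitude}, and we call $\lambda,\mu,G$ the \emph{gains}.

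\medskip
\noindent\textbf{Assumption (A2).} The function $G$ is continuous and nondecreasing on $[0,\infty)$, with $G(0)=0$ and $T_G=\int_0^\infty dv/G(v)<\infty$.

\medskip
Both assumptions are in force from now on. Since $v/(2G(v))\le\int_{v/2}^vdw/G(w)$,
\begin{equation}\label{super}
G(v)/v\to\infty\quad\text{as }v\to0\text{ and as }v\to\infty .
\end{equation}
The standard choice is
\begin{equation}\label{pow}
G(v)=\lambda_2v^\alpha+\lambda_3v^\beta,\qquad \lambda_2,\lambda_3>0,\quad 0<\alpha<1<\beta .
\end{equation}
With \eqref{pow}, the one-norm and $\eta=\mu=0$, the law \eqref{ctrl} is the first controller of \cite{ZYKL} with its two delay gains set to zero. Our delay compensation differs from the one used there: it carries the factor $s_p$, so that it always opposes the present error.

A solution has continuous initial histories, is locally absolutely continuous from an initial time $t_0$ on, and satisfies \eqref{sys} and \eqref{ctrl} almost everywhere. It cannot blow up, because $\frac d{dt}|x_p|\le M+|I_p|$ and $\frac d{dt}|e_p|\le2M$.

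\begin{remark}
All synapses of a neuron switch on the same sphere, so they share one switching value. The inclusion written in \cite{ZYKL} lets each weight vary separately and is larger. Our negative results hold for it as well. The positive results concern \eqref{sys}.
\end{remark}

\begin{definition}
The controller \emph{synchronizes the network in fixed time} $T$ if every solution satisfies $e(t)=0$ for $t\ge t_0+T$.
\end{definition}

\begin{lemma}\label{mis}
Fix $p$ and $t$, and let $\sigma=\theta_p^x-\theta_p^y$. Then $\sigma(|y_p|-|x_p|)\ge0$ and
\[
F_p^{\theta_p^y}[y]-F_p^{\theta_p^x}[x]=E-\sigma J,\qquad |E|\le L\|e\|+L'm .
\]
If $\sigma\ne0$, then $J$ is the jump of a threshold configuration $z=x+\zeta e$, $\zeta\in[0,1]$, whose normal satisfies $\sigma\ip{e_p}\nu\ge0$.
\end{lemma}

\begin{proof}
For $\sigma=0$ this is \eqref{lip}. If $\sigma>0$, then $|x_p|\le r_p\le|y_p|$. Let $\zeta$ be the largest number in $[0,1]$ with $|x_p+\zeta e_p|\le r_p$, so that $|z_p|=r_p$. The convex function $v\mapsto|x_p+ve_p|^2$ has a nonnegative derivative at $\zeta$. This follows from maximality if $\zeta<1$, and from $|x_p|\le|y_p|$ if $\zeta=1$. Thus $\ip{e_p}\nu\ge0$. Take
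\[
E=\big(F_p^{\theta_p^y}[y]-F_p^{\theta_p^y}[z]\big)+\big(F_p^{\theta_p^x}[z]-F_p^{\theta_p^x}[x]\big)
\]
and apply \eqref{lip} to the differences $(1-\zeta)e$ and $\zeta e$. For $\sigma<0$, exchange $x$ and $y$.
\end{proof}

The next lemma is a version of the usual fixed-time comparison argument \cite{Pol}.

\begin{lemma}\label{comp}
Let $C\ge0$, $K\ge1$ and $c>0$. Suppose that along every solution there are locally absolutely continuous functions $V_p$ with $|e_p|\le V_p\le K|e_p|$ such that, almost everywhere on $\{e_p\ne0\}$,
\begin{equation}\label{key}
\dot V_p\le C|e_p|+K(L\|e\|+L'm)-c\big(\lambda|e_p|+G(|e_p|)+\mu m\big).
\end{equation}
If
\begin{equation}\label{gains}
c\lambda\ge C+K^2L,\qquad c\mu\ge KL',
\end{equation}
then the network is synchronized in fixed time $KT_G/c$.
\end{lemma}

\begin{proof}
Let $V=\max_pV_p$. At almost every time with $V>0$, we have $\dot V=\dot V_p$ for a maximizing index $p$. For that index $\|e\|\le V\le K|e_p|$, so $\dot V\le-cG(V/K)$. Hence $V$ is nonincreasing. While $V>0$, the quantity $\int_0^Vdv/(cG(v/K))\le KT_G/c$ decreases at rate at least $1$.
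\end{proof}

\begin{lemma}[\cite{CL}]\label{deg}
Brouwer's degree extends to upper semicontinuous maps with nonempty compact convex values that have no zero on the boundary of a bounded open domain. It is invariant under homotopies of such maps, it is additive in the domain, and it vanishes if the map has no zero.
\end{lemma}

\section{Main results}

We start with sufficient conditions. Part (ii) below is the familiar domination argument, in the form that Theorem 3.3 will show to be optimal.

\begin{theorem}\label{suff}
The controller \eqref{ctrl}, with gains satisfying \eqref{gains}, synchronizes the network in fixed time $KT_G/c$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\Theta+\phi_N<90\dg$ and $\eta\ge0$. Here, with $\gamma=\tan\Theta$,
\[
c=1-\gamma\tan\phi_N,\qquad K=1+2\gamma,\qquad C=\gamma\max_p\frac{4M+|I_p|}{r_p}.
\]
\item[(ii)] $\eta\ge\bar J\sin(\min\{\Theta,90\dg\})$. Here $c=K=1$ and $C=0$.
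\end{enumerate}
In particular, for $\Theta<30\dg$ the relay-free one-norm controller with these gains has settling time at most
\[
\frac{1+2\tan\Theta}{1-\sqrt3\tan\Theta}\,T_G .
\]
\end{theorem}

\begin{proof}
(i) Fix a neuron and drop its index. Let
\[
R(x)=\begin{cases}|x|^2/(2r),&|x|\le r,\\ |x|-r/2,&|x|>r,\end{cases}
\qquad P(x)=\nabla R(x)=\frac{x}{\max\{r,|x|\}} .
\]
The function $R$ is convex, $|P|\le1$, and $P$ is $(1/r)$-Lipschitz. Thus $D=R(y)-R(x)$ satisfies $|D|\le|e|$ and
\begin{equation}\label{hub}
D\le\ip{P(y)}e\le D+|e|^2/(2r).
\end{equation}
Also, $D$ has the sign of $|y|-|x|$. Consider the Lyapunov function
\[
V_p=W(|e|)+\gamma|D|,\qquad W(0)=0,\quad W'(v)=1+\gamma\min\{1,v/(2r)\}.
\]
It satisfies $|e|\le V_p\le K|e|$.

By Lemma \ref{mis}, $\sigma D\ge0$. So at each time we can choose $\varsigma\in\{\pm1\}$ with $\varsigma D=|D|$ and $\varsigma\sigma=|\sigma|$. Since $\dot D=0$ almost everywhere on $\{D=0\}$, we have $\frac d{dt}|D|=\varsigma\dot D$ almost everywhere. Write $\dot x=-dx+b$ and $\dot y=-dy+b+w$, where $|b|\le M+|I|$ and $w=E-\sigma J+u$. Then
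\[
\dot D=-d\big(\ip{P(y)}y-\ip{P(x)}x\big)+\ip{P(y)-P(x)}b+\ip{P(y)}w .
\]
The first bracket has the sign of $D$. Discarding the nonpositive terms containing $d$, we get, for $e\neq0$,
\begin{equation}\label{vdot}
\dot V_p\le\ip\xi w+\frac{\gamma(M+|I|)}r|e|,\qquad
\xi=W'(|e|)\hat e+\gamma\varsigma P(y),\qquad |\xi|\le K .
\end{equation}

We first estimate the control. By \eqref{hub} and $|P|\le1$,
\[
\varsigma\ip{P(y)}{\hat e}\ge-\min\{1,|e|/(2r)\},
\]
so $\ip\xi{\hat e}\ge1$. The components of $\xi$ and $s$ orthogonal to $e$ have lengths at most $\gamma$ and $\ip s{\hat e}\tan\phi_N$, respectively. Therefore $\ip\xi s\ge c\ip s{\hat e}\ge c$, and
\begin{equation}\label{cterm}
\ip\xi u\le-\lambda|e|-c\kappa .
\end{equation}

Next let $\sigma\neq0$, and write $J=J_\nu\nu+J^\perp$ with $J^\perp\perp\nu$. The definition of $\Theta$ gives $J_\nu\ge0$ and $|J^\perp|\le\gamma J_\nu$. Lemma \ref{mis} gives $\varsigma\ip{\hat e}\nu\ge0$. Hence
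\[
\ip{\varsigma\hat e+\gamma\nu}J\ge-|J^\perp|+\gamma J_\nu\ge0 .
\]
Since $\nu=P(z)$ and $|y-z|\le|e|$, the vector $\varsigma\xi$ is within $3\gamma|e|/(2r)$ of $\varsigma\hat e+\gamma\nu$. Using $|J|\le2M$ and $|\sigma|\le1$, we obtain
\begin{equation}\label{jterm}
-\sigma\ip\xi J\le3\gamma M|e|/r .
\end{equation}
Inequalities \eqref{vdot}--\eqref{jterm} and the bound on $E$ give \eqref{key}, and Lemma \ref{comp} applies.

(ii) Take $V_p=|e_p|$. We always have $-\sigma\ip{\hat e_p}J\le\bar J$. If $\Theta\le90\dg$, Lemma \ref{mis} improves this bound to $|J^\perp|\le\bar J\sin\Theta$. In both cases the mismatch is at most $\eta$. Since $\ip{\hat e_p}{u_p}\le-\lambda|e_p|-\kappa_p$, inequality \eqref{key} follows.
\end{proof}

To obtain converses, we single out the configurations at which the memristor turns the control around. A \emph{maximizer} of $J\ne0$ is a vector $v$ with $N(v)=1$ and $\ip Jv=N^*(J)$. A threshold configuration is \emph{reversed} if $J\ne0$ and $\ip\nu v<0$ for every maximizer $v$ of $J$. For the one-norm this holds when $J$ has a unique component of largest absolute value and the same component of $\nu$ has the opposite sign.

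\begin{theorem}\label{obs}
Let a constant history $x^*\in\HH^n$ be a reversed threshold configuration of neuron $p$, with jump $J$, and suppose $|x_q^*|\ne r_q$ for $q\ne p$. Let $0\le\eta<N^*(J)$. Then there is an external input such that, for all gains, the closed loop has a constant solution $(x^*,y^*)$ with $y^*\ne x^*$.

This remains true if one adds to \eqref{ctrl} any term which, on constant errors, is a continuous function of $e$ bounded by a multiple of $\|e\|$.
\end{theorem}

The last clause covers the delay terms of the first controller in \cite{ZYKL}, with gains of either sign.

\begin{proof}
Put $\eta'=\eta/N^*(J)$. Choose $\theta^*\in(\eta',1)$ with $1-\theta^*\ne\eta'$. Choose the input so that $x^*$ is an equilibrium of the drive with $\theta_p^x=\theta^*$. For $e\in\HH^n$, let $-\Phi(e)$ be the set of velocities of the response at the constant history $x^*+e$, with the drive held at $x^*$. The map $\Phi$ is upper semicontinuous with compact convex values. We show that it has a zero other than $0$ by comparing two degrees.

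\emph{Large balls.} If $w\in\Phi(e)$ and $|e_q|=\|e\|>0$, then
\[
\ip{w_q}{\hat e_q}\ge G(\|e\|)-O(\|e\|)-2M .
\]
By \eqref{super} this is positive for large $\|e\|$. So the linear homotopy to the identity has no zero on the boundary of a large ball, and the degree there is $1$.

\emph{A homotopy near zero.} Let $\Sigma(v)$ be $\{\theta^*\}$ for $v>0$, $\{\theta^*-1\}$ for $v<0$, and $[\theta^*-1,\theta^*]$ for $v=0$. For small $e$, only neuron $p$ can switch. Thus $\Phi$ is the member $\ell=1$ of the family $\Phi^\ell$, $0\le\ell\le1$, with components
\[
\kappa_qs_q+\mathbf 1_{\{q=p\}}\sigma J+\ell E_q(e,\sigma),\qquad
s_q\in\partial N(e_q),\quad
\sigma\in\Sigma\Big(\ip{\nu_\ell}{e_p}+\frac{\ell|e_p|^2}{2r_p}\Big).
\]
Here $\nu_\ell=\ell\nu-(1-\ell)J$, and $E_q=O(\|e\|)$ is continuous and affine in $\sigma$. Since the configuration is reversed, $\ip{\nu_\ell}v<0$ for all $\ell$ and all maximizers $v$.

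We claim that, for small $\varepsilon$, no $\Phi^\ell$ has a zero with $0<\|e\|\le\varepsilon$. Otherwise take a sequence of such zeros tending to $0$. If $|e_q|=\|e\|$, then $\|e\|/\kappa_q\to0$ by \eqref{super}, while $|s_q|\ge1$. So eventually this index is $p$, and
\[
s_p+(\sigma/\kappa_p)J\to0 .
\]
Pass to a subsequence on which $\ell$ converges, $e_p/N(e_p)\to v$, and $s_p\to s\in\partial N(v)$. Then $s=\pm J/N^*(J)$, so $\pm v$ is a maximizer. Since $\kappa_p\to\eta$, we also get $|\sigma|\to\eta'$. But $\eta'\notin\{\theta^*,1-\theta^*\}$, so the argument of $\Sigma$ is eventually zero. Dividing it by $N(e_p)$ gives $\ip{\nu_\ell}v=0$ in the limit. This contradiction proves the claim.

\emph{Small balls.} It remains to find the degree of $\Phi^0$. Fix a maximizer $v$, and recall that $|\ip{s_p}v|\le1$ and $\kappa_p\to\eta$ as $e\to0$. For small $e\ne0$, every $w\in\Phi^0(e)$ satisfies the following.
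\begin{enumerate}
\item[(a)] $\ip{w_q}{e_q}>0$ if $e_q\neq0$ and either $q\ne p$, or $q=p$ and $\ip J{e_p}=0$.
\item[(b)] If $\ip J{e_p}<0$, then $\ip{w_p}v\ge\theta^*N^*(J)-\kappa_p>0$.
\item[(c)] If $\ip J{e_p}>0$, then $\sigma=\theta^*-1$. Hence $\ip{w_p}v<0$ when $1-\theta^*>\eta'$, and $\ip{w_p}{e_p}>0$ when $1-\theta^*<\eta'$.
\end{enumerate}
Suppose $1-\theta^*>\eta'$. Let $\Lambda$ be the linear map that fixes $e_q$ for $q\neq p$ and has
\[
(\Lambda e)_p=e_p-\frac{\ip{e_p}{v+J}}{\ip Jv}\,J .
\]
Since $\ip{(\Lambda e)_p}v=-\ip J{e_p}$, the vector $\Lambda e$ obeys the same strict sign conditions as $w$. The linear homotopy from $\Phi^0$ to $\Lambda$ therefore has no zero on a small sphere. As $\det\Lambda=-|J|^2/\ip Jv<0$, the degree is $-1$.

Suppose $1-\theta^*<\eta'$. The sign conditions in (a)--(c) survive the addition of any positive multiple of $J$ to $w_p$. A large multiple removes all zeros from the ball, so the degree is $0$.

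In both cases the degrees on small and large balls differ. By Lemma \ref{deg}, $\Phi$ has a zero between them.
\end{proof}

We now show that Theorem \ref{suff} is sharp. The extremal networks consist of one unilateral neuron without delays:
\begin{equation}\label{test}
\dot x=-x+\theta^x\,\delta\,\frac{x}{\max\{1,|x|\}}+I,\qquad r=1,\quad|\delta|=1 .
\end{equation}
Its jump is $J=\delta\nu$, so $\bar J=1$ and $\Theta=\arccos(\operatorname{Re}\delta)$. The bound $\bar J\le1$ below is only a choice of the unit of time.

\begin{theorem}\label{sharp}
Let $0\le\vartheta\le180\dg$.
\begin{enumerate}
\item[(i)] For any norm $N$ with $\vartheta+\phi_N>90\dg$, there is a neuron \eqref{test} with $\Theta=\vartheta$ that the relay-free controller fails to synchronize, even asymptotically, for all gains.
\item[(ii)] Let $N$ be the one-norm and $\eta\ge0$. Every network with $\bar J\le1$ and $\Theta\le\vartheta$, with any external input, can be synchronized in fixed time by a suitable choice of gains if and only if
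\[
\eta\ \ge\ \begin{cases}0,&\vartheta<30\dg,\\ \sin\vartheta,&30\dg\le\vartheta\le90\dg,\\ 1,&\vartheta>90\dg.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By the definition of $\phi_N$, some $J_0$ makes the angle $\phi_N$ with one of its maximizers. These maximizers form the set $\partial N^*(J_0)$, which is the convex hull of the limits of $\nabla N^*(J)$ as $J\to J_0$ through points of differentiability \cite[Theorem 25.6]{Roc}. Circular cones of half-angle below $90\dg$ are convex, so one of these limits makes an angle at least $\phi_N$ with $J_0$. Hence there is a unit vector $J$ with a unique maximizer $v$ and $\angle(J,v)>90\dg-\vartheta$.

In a plane containing $J$ and $v$, rotate $J$ away from $v$ through the angle $\vartheta$, and call the result $\nu$. Then $\ip\nu v<0$. For $\delta=J\bar\nu$, the neuron \eqref{test} has $\Theta=\vartheta$ and is reversed at $x^*=\nu$. Apply Theorem \ref{obs}.

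(ii) Sufficiency is Theorem \ref{suff}. For necessity, first let $30\dg<\vartheta\le90\dg$ and $\eta<\sin\vartheta$. Put
\[
\omega=(i+j+k)/\sqrt3,\qquad\delta=\cos\vartheta-\omega\sin\vartheta .
\]
Choose an acute angle $\psi$ with $\max\{\eta,\frac12\}<\cos\psi<\sin\vartheta$. At $\nu=\cos(\psi+\vartheta)+\omega\sin(\psi+\vartheta)$ the jump is $J=\cos\psi+\omega\sin\psi$. Since $\cos\psi>\frac12$, the real part is its unique largest component, and $N^*(J)=\cos\psi>\eta$. The real part of $\nu$ is negative, because $90\dg<\psi+\vartheta<150\dg$. So the configuration is reversed, and Theorem \ref{obs} applies.

For $\vartheta>90\dg$, use the networks just obtained for $90\dg$. The endpoint $\vartheta=30\dg$ is settled by the direct computation in Example 1(a).
\end{proof}

The threshold $30\dg$ is a statement about a class of networks. An individual network may tolerate a larger angle. A finer criterion is available under the next assumption.

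\medskip
\noindent\textbf{Assumption (A3).} For each $p$ there is an invertible real $4\times4$ matrix $A_p$ such that $\nu=A_pJ$ at every threshold configuration of neuron $p$.

\medskip
For example, suppose that only the undelayed self-connections switch, and that $f_p$ is a positive multiple of the identity on the threshold sphere. The jump is then a positive multiple of the difference between the inner and outer values of $\grave a_{pp}\nu\acute a_{pp}$. Assumption (A3) holds if this linear map of $\nu$ is invertible. The remaining connections and the delays are arbitrary.

\begin{theorem}\label{lin}
Suppose (A3) holds.
\begin{enumerate}
\item[(i)] Assume that each $A=A_p$ satisfies
\[
A_{ll}>\sum_{l'\ne l}|A_{ll'}|\quad\text{and}\quad A_{ll}>\sum_{l'\ne l}|A_{l'l}|\qquad(l=1,\dots,4).
\]
Let $N$ be invariant under permutations and sign changes of the four components. Then, for every input, every $G$ and every $\eta\ge0$, the controller synchronizes the network in fixed time once $\lambda$ and $\mu$ are large enough.
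\item[(ii)] If one of the row inequalities is strictly reversed, there is an input for which the relay-free one-norm controller fails for all gains. If one of the column inequalities is strictly reversed, the same holds for the max-norm.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We straighten the oblique jump with a state-dependent symmetric matrix, a device used for oblique reflection in \cite{LS}. The matrix must also be diagonally dominant, so that the controller stays dissipative.

Let $\iota_1,\dots,\iota_4$ be the standard basis, and let $\mathcal R$ consist of the vectors $\pm\iota_l$ and $\pm\iota_l\pm\iota_{l'}$, $l\neq l'$. The matrices $aa^T$, $a\in\mathcal R$, generate the convex cone $\mathcal D$ of symmetric, weakly diagonally dominant matrices with nonnegative diagonal. Fix $p$. Choose $c_0>0$ such that $B=A-2c_0\Id$ still satisfies the row and column inequalities.

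We claim that $BJ\in\mathcal DJ$ for every $J$. By Farkas' lemma, it suffices to show that $\ip{BJ}v\ge0$ whenever $\ip aJ\ip av\ge0$ for all $a\in\mathcal R$. This is a rearrangement inequality of Willems and Brockett \cite{WB}, and we recall its proof. After a signed permutation, the components of $J+v$ are nonnegative and nonincreasing. The hypothesis then forces the same for $J$ and for $v$. So both are nonnegative combinations of the vectors $o_l=\iota_1+\dots+\iota_l$. Finally, $\ip{Bo_l}{o_{l'}}\ge0$, by row dominance if $l'\le l$ and by column dominance if $l\le l'$. This proves the claim.

Thus at each point of the sphere, $\nu=H_0J$ for some $H_0\in2c_0\Id+\mathcal D$. At nearby points put $w=\nu-H_0J$. The symmetric matrix
\[
H_0+\frac{wJ^T+Jw^T}{|J|^2}-\frac{\ip wJ}{|J|^4}JJ^T
\]
depends smoothly on the point, maps $J$ to $\nu$, and lies in $c_0\Id+\mathcal D$. Glue these matrices by a partition of unity, divide by $c_0$, and interpolate radially to $\Id$. This gives a smooth map $H:\HH\to\Id+\mathcal D$, constant outside a compact set, with $H(z)J=\nu/c_0$ on the sphere.

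Take $V_p=\ip{H(x_p)e_p}{e_p}^{1/2}$ and $\xi=H(x_p)e_p/V_p$. Let $K^2$ bound the operator norm of $H$ for all neurons. Then $|e_p|\le V_p\le K|e_p|$, $|\xi|\le K$ and $\ip\xi{e_p}=V_p$. Moreover,
\[
\dot V_p=\ip\xi{-d_pe_p+E-\sigma J+u_p}+\frac{\ip{\dot He_p}{e_p}}{2V_p},
\]
where $\dot H=\frac d{dt}H(x_p(t))$. The last term is $O(|e_p|)$, because $\dot x_p$ is bounded on the support of $\nabla H$. By Lemma \ref{mis},
\[
\sigma\ip{H(z_p)e_p}J=\sigma\ip{e_p}\nu/c_0\ge0 .
\]
Since $H$ is Lipschitz, it follows that $-\sigma\ip\xi J\le O(|e_p|)$. The implied constants do not depend on the gains or on the solution.

Finally, the reflection $S_a$ in $a^\perp$ preserves $N$ for each $a\in\mathcal R$. Hence $\ip{s_p}{S_ae_p}\le N(e_p)=\ip{s_p}{e_p}$, which means $\ip a{e_p}\ip a{s_p}\ge0$. As $H\in\Id+\mathcal D$, we obtain $\ip\xi{s_p}\ge N(e_p)/V_p\ge1/K$. So \eqref{key} holds with $c=1/K$, and Lemma \ref{comp} applies.

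(ii) Suppose row $l$ is violated. Take $J_l=1$ and $J_{l'}=-(1-\varepsilon)\sgn A_{ll'}$ for $l'\ne l$. The unique one-norm maximizer is $\iota_l$, and $(AJ)_l<0$ for small $\varepsilon>0$.

Suppose column $l$ is violated. Choose $v\in\{\pm1\}^4$ with $v_l=1$ and $v_{l'}A_{l'l}=-|A_{l'l}|$ for $l'\ne l$, and take $J=\iota_l+\varepsilon v$. The unique max-norm maximizer is $v/2$, and $\ip{AJ}v<0$ for small $\varepsilon>0$.

In either case, scale $J$ so that $\nu=AJ$ is a unit vector. The history $x_p^*=r_p\nu$, $x_q^*=0$ for $q\ne p$, is reversed. Apply Theorem \ref{obs}.
\end{proof}

\begin{corollary}
Suppose that $J=\delta_p\nu$ at every threshold configuration of each neuron $p$, with constants $\delta_p\in\HH\setminus\{0\}$. If
\[
\operatorname{Re}\delta_p>\|\operatorname{Im}\delta_p\|_1\quad\text{for all }p,
\]
then for every input the relay-free one-norm controller synchronizes the network in fixed time, once $\lambda$ and $\mu$ are large. If $\operatorname{Re}\delta_p<\|\operatorname{Im}\delta_p\|_1$ for some $p$, there is an input for which it fails for all gains.
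\end{corollary}

\begin{proof}
The matrix $|\delta_p|^2A_p$ is left multiplication by $\bar\delta_p$. Each of its rows and columns has $\operatorname{Re}\delta_p$ on the diagonal and, up to sign, the three imaginary components of $\delta_p$ elsewhere.
\end{proof}

\begin{remark}
In this corollary the critical angle is $45\dg$ when $\operatorname{Im}\delta_p$ is parallel to $i$, and $30\dg$ when it is parallel to $i+j+k$. By Theorem \ref{suff}, the controller built from the modulus needs no relay for any $\Theta<90\dg$. The restriction therefore comes from the componentwise sign.
\end{remark}

\section{Examples}

Both examples are treated analytically.

\medskip
\noindent\textbf{Example 1.} Consider the neuron \eqref{test} with $\omega=(i+j+k)/\sqrt3$, $\delta=\cos\vartheta-\omega\sin\vartheta$ and $30\dg\le\vartheta<90\dg$, under the one-norm controller. For $\theta^*\in(0,1)$ take $I=\omega-\theta^*\delta\omega$, so that the drive can rest at $x^*=\omega$.

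We look for a response $y=\omega\cos\rho-\sin\rho$ on the sphere, with $\rho>0$ small. All four components of the error are then negative, so
\[
s=-(1+\sqrt3\,\omega),\qquad\|e\|_1=\sin\rho+\sqrt3(1-\cos\rho).
\]
Every quantity lies in the commutative field $\mathbb R+\mathbb R\omega$. Multiplied by $\bar y$, the response equation reads
\[
\dot\rho\,\omega=-(1+\lambda)(1-\mathrm e^{-\rho\omega})-\theta^*\mathrm e^{-(\vartheta+\rho)\omega}
+2\kappa\,\mathrm e^{-(\pi/6+\rho)\omega}+\theta^y\mathrm e^{-\vartheta\omega}.
\]
It is equivalent to the pair of real equations
\begin{align}
\theta^y\cos\vartheta&=(1+\lambda)(1-\cos\rho)+\theta^*\cos(\vartheta+\rho)-2\kappa\cos(\tfrac\pi6+\rho),\label{th}\\
\dot\rho\cos\vartheta&=-(1+\lambda)\big(\sin\vartheta-\sin(\vartheta-\rho)\big)+\theta^*\sin\rho+2\kappa\sin(\vartheta-\tfrac\pi6-\rho).\label{rho}
\end{align}
A small positive solution of \eqref{rho} gives a solution of the closed loop as long as \eqref{th} yields $\theta^y\in[0,1]$.

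\smallskip
\emph{(a) The critical angle.} Let $\vartheta=30\dg$ and $\eta<1/2$, and choose $\theta^*\in(2\eta,1)$. For any gains, $\theta^y\to\theta^*-2\eta\in(0,1)$ as $\rho\to0$. Also, \eqref{rho} gives $|\dot\rho|\le C'\rho$ for small $\rho$. Given any $T$, a solution starting at a sufficiently small $\rho>0$ therefore stays admissible and positive up to time $t_0+T$. So fixed-time synchronization fails. This completes the proof of Theorem \ref{sharp}.

\smallskip
\emph{(b) A stable unsynchronized state.} Let $\vartheta>30\dg$, $\theta^*=\frac12\cos\vartheta$ and $\eta=\mu=0$, and fix $G$ as in \eqref{pow}. Put
\[
b=\sqrt3\tan\vartheta-1>0,\qquad \rho_\lambda=(b\lambda_2/\lambda)^{1/(1-\alpha)} .
\]
We show that for all large $\lambda$ the closed loop has an asymptotically stable equilibrium $(x^*,y^*)$ with $|y^*-x^*|\sim\rho_\lambda$.

At $\rho=v\rho_\lambda$, equation \eqref{rho} gives $\dot\rho/(\lambda\rho_\lambda)\to v^\alpha-v$ as $\lambda\to\infty$, locally uniformly in $v>0$. So it has a rest point $\rho^*\sim\rho_\lambda$. Since $\lambda\rho_\lambda\to0$, equation \eqref{th} gives $\theta^y\to\theta^*$ there. This defines $y^*$.

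Near $(x^*,y^*)$ the vector $s$ is constant. Both switching values at the equilibrium lie in $(0,1)$, and $\ip{\delta\nu}\nu>0$. Hence the one-sided fields point strictly toward the spheres. Nearby solutions reach $|x|=|y|=1$ in a time bounded by a multiple of their initial distance from this set, and then follow the smooth sliding equations. These equations are triangular, so it suffices to linearize the drive and the response separately.

Let $\Pi_yw=w-\ip wy\,\delta y/\cos\vartheta$ be the projection onto $y^\perp$ along the jump. Its norm is $1/\cos\vartheta$. The linearization of the drive is $w\mapsto-w+\theta^*\Pi_\omega(\delta w)$. The second term has operator norm at most $1/2$, so all eigenvalues have negative real part. The linearization of the response, on $(y^*)^\perp$, is
\[
w\mapsto-(1+\lambda)w-G'(\|e\|_1)\ip sw\,\Pi_{y^*}s+\theta^y\Pi_{y^*}(\delta w).
\]
As $\lambda\to\infty$, we have $G'(\|e\|_1)/\lambda\to\alpha/b$, and $\Pi_{y^*}s$ tends to the real quaternion $\Pi_\omega s=b$. After division by $\lambda$, the map therefore tends to $w\mapsto-w-\alpha\ip sw$ on $\omega^\perp$. Its eigenvalues are $-1$, $-1$ and $\alpha-1$. This proves the stability.

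For large $\lambda$ all hypotheses of \cite[Theorem 3.1]{ZYKL} are met, yet an open set of initial pairs never synchronizes. Moreover, $y^*$ then lies in the basin of attraction of $x^*$ for the uncontrolled neuron. Pairs starting near $(x^*,y^*)$ would thus synchronize asymptotically if the controller were switched off. For instance, with $\delta=(1-i-j-k)/2$, $\alpha=1/2$ and $\lambda_2=1$, the error converges to a value of modulus asymptotic to $4/\lambda^2$.

\medskip
\noindent\textbf{Example 2.} Theorem \ref{suff} also covers networks in which every synapse switches. Let $r_p=1$, and let $f_p$ apply $\tanh$ to each component. On the sphere, $f_p$ multiplies each component of $\nu$ by a number in $[\tanh1,1]$. Hence $|f_p(\nu)|\ge\tanh1$ and
\[
\angle(f_p(\nu),\nu)\le\arcsin\frac{1-\tanh1}{1+\tanh1}<7.8\dg .
\]
Suppose that each undelayed self-connection is unilateral, and that its inner weight minus its outer weight is $\delta_p\ne0$ with $\angle(\delta_p,1)\le15\dg$. Suppose also that all other contributions to $J_p$, which may be bilateral or delayed, have total modulus at most $0.1\,|\delta_p|\tanh1$. Then
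\[
\Theta\le7.8\dg+15\dg+\arcsin0.1<29\dg .
\]
With gains satisfying \eqref{gains}, the relay-free one-norm controller synchronizes the network within time $53\,T_G$, for any number of neurons.

\section{Conclusions}

For QVMNNs with bounded Lipschitz activations, the need for a relay term depends on the direction of the memristive jumps. A one-norm controller can dispense with it when the jump angle is below $30\dg$. From $30\dg$ on, the worst network of the class requires a relay of at least half the jump size. Replacing the componentwise sign by $e/|e|$ raises the critical angle to $90\dg$.

Two cases of the finer criterion remain open. One is the equality $\operatorname{Re}\delta_p=\|\operatorname{Im}\delta_p\|_1$, which is treated here only for the neuron of Example 1(a). The other is the behavior of the one-norm controller for bilateral jumps whose matrix $A_p$ is dominant by rows but not by columns.

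\end{document}
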